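# THE COLEMAN–CONN METHOD VIA AN EXACT ERROR RECURRENCE: ASYMPTOTIC ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the 2-step superlinear convergence theorem of Coleman and Conn. The setting is theirs: the functions are twice continuously differentiable, and the iterates converge to a point with independent active gradients at which second-order sufficiency holds. The projected Hessian approximations are uniformly positive definite and asymptotically exact in the current null-space basis. Each half of an iteration multiplies the error by a matrix, and the product of two consecutive factors tends to zero. No remainder terms are needed.

## 1. Introduction

Consider the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \phi_i(x)\geqslant 0,\quad i=1,\ldots,m. \tag{1.1}$$

Near a solution $x^*$, the exact penalty method of Coleman and Conn [5] alternates a horizontal step, tangent to the active constraints, with a vertical step towards them. It approximates only the projected Hessian of the Lagrangian. The main result of [5], Theorem 3, says that a convergent sequence of iterates satisfies

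$$\frac{\|x^{k+1}-x^*\|}{\|x^{k-1}-x^*\|}\to0,$$

given smoothness, independent active gradients, second-order sufficiency, and uniformly positive definite, asymptotically exact projected Hessians. Byrd [2] showed that a one-step superlinear rate can fail.

The reason for the 2-step rate is well understood. To first order, a vertical step leaves a tangential error, and the next horizontal step removes it. This mechanism underlies the analyses of Powell [13], Coleman and Conn [5], Nocedal and Overton [11], Gilbert [10] and Byrd [3]. A textbook account is in [1, Chapter 14].

The purpose of this paper is to reach that cancellation without the estimates that usually surround it. The proof consists of Lemma 1 and the paragraph following Theorem 1, and it uses no result from the works above. It requires neither Lipschitz second derivatives nor a continuous choice of null-space basis. We then deduce local convergence (Theorem 4 of [5]) from the same recurrence. Section 3 compares the argument with earlier ones.

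## 2. Local Considerations

### (a) The Algorithm

Let $\phi_1,\ldots,\phi_t$ be the constraints active at $x^*$, and put

$$\Phi=(\phi_1,\ldots,\phi_t)^T,\qquad A=(\nabla\phi_1,\ldots,\nabla\phi_t),\qquad A_k=A(x^k),\qquad A_*=A(x^*).$$

All norms are 2-norms. The local method of [5] is the following.

**Algorithm 1 (Local)**

(0) Choose $x^0$ and set $k\leftarrow0$.

(1) Choose an $n\times(n-t)$ matrix $Z_k$ with $A_k^TZ_k=0$ and $Z_k^TZ_k=I$, and a positive definite matrix $H_k$ of order $n-t$.

(2) Horizontal step: $\quad y^k\leftarrow x^k-Z_kH_k^{-1}Z_k^T\nabla f(x^k)$.

(3) Vertical step: $\quad x^{k+1}\leftarrow y^k-A_k(A_k^TA_k)^{-1}\Phi(y^k)$.

(4) Increase $k$ by one and return to (1).

*Note:*

(i) In [5], $H_k$ is written $Z_k^TB_kZ_k$. Multiplier estimates affect the iterates only through this matrix, so we omit them.

(ii) Step (3) presupposes that $A_k$ has full column rank. The columns of $Z_k$ are then an orthonormal basis for the null space of $A_k^T$, so

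$$Z_kZ_k^T=I-A_k(A_k^TA_k)^{-1}A_k^T. \tag{2.1}$$

### (b) 2-step Superlinear Convergence

Our standing assumptions are:

A) $f$ and the $\phi_i$ are twice continuously differentiable;

B) the second-order sufficiency conditions [9] hold at $x^*$, with multiplier $\lambda^*$;

C) $A_*$ has full column rank.

Write $L(x)=f(x)-\Phi(x)^T\lambda^*$ and $G_*=\nabla^2L(x^*)$. From B) we shall use only that $\Phi(x^*)=0$, that $\nabla L(x^*)=0$, and, after Theorem 1, that $G_*$ is positive definite on the null space of $A_*^T$.

Introduce the averages

$$G_k=\int_0^1\nabla^2L\big(x^*+s(x^k-x^*)\big)\,ds,\qquad J_k=\int_0^1A\big(x^*+s(y^k-x^*)\big)^T\,ds,$$

and the matrices

$$U_k=I-Z_kH_k^{-1}Z_k^TG_k,\qquad V_k=I-A_k(A_k^TA_k)^{-1}J_k .$$

**Lemma 1**

Under A) and B), every iteration of Algorithm 1 satisfies

$$y^k-x^*=U_k(x^k-x^*),\qquad x^{k+1}-x^*=V_k(y^k-x^*). \tag{2.2}$$

**Proof**

Both $\nabla L$ and $\Phi$ vanish at $x^*$, so $\nabla L(x^k)=G_k(x^k-x^*)$ and $\Phi(y^k)=J_k(y^k-x^*)$. Also $Z_k^T\nabla f(x^k)=Z_k^T\nabla L(x^k)$, since $Z_k^TA_k=0$. Substitute in steps (2) and (3). □

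**Theorem 1** (Coleman and Conn [5, Theorem 3])

Assume A)–C), and suppose that

i) $\{x^k\}$ is generated by Algorithm 1 and $x^k\to x^*$;

ii) there is a $b>0$ such that $u^TH_ku\geqslant b\|u\|^2$ for all $k$ and $u$;

iii) $H_k-Z_k^TG_*Z_k\to0$.

Then $\|x^{k+1}-x^*\|\leqslant\varepsilon_k\|x^{k-1}-x^*\|$, where $\varepsilon_k\to0$.

**Proof**

By i), $G_k\to G_*$, and by ii), $\|H_k^{-1}\|\leqslant1/b$. Thus $\{U_k\}$ is bounded, and (2.2) gives $y^k\to x^*$. Hence $J_k\to A_*^T$, so by C) and (2.1) the matrices $V_k$ and $Z_kZ_k^T$ have the same limit,

$$P=I-A_*(A_*^TA_*)^{-1}A_*^T .$$

By iii),

$$U_kZ_k=Z_kH_k^{-1}\big(H_k-Z_k^TG_kZ_k\big)\to0, \tag{2.3}$$

and therefore

$$U_kV_{k-1}=(U_kZ_k)Z_k^T+U_k\big(V_{k-1}-Z_kZ_k^T\big)\to0. \tag{2.4}$$

Finally, (2.2) gives

$$x^{k+1}-x^*=V_k\,(U_kV_{k-1})\,U_{k-1}\,(x^{k-1}-x^*). \tag{2.5}$$

The factors $V_k$ and $U_{k-1}$ are bounded, and the middle factor tends to zero. □

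*Note:*

(i) In [5], hypothesis iii) is printed as $H_k\to Z_*^TG_*Z_*$, where $Z_*$ is an orthonormal null-space basis at $x^*$. This presupposes matching bases; see section 4(a). If $Z_k\to Z_*$, the two forms are equivalent.

(ii) What the proof in [5] draws from that hypothesis is $H_k^{-1}-M_k^{-1}\to0$, where $M_k=Z_k^T\nabla^2L(x^k)Z_k$. Multiplying on the left by $H_k$ and on the right by $M_k$, both bounded there, gives iii). So Theorem 1 covers every case covered by the original proof.

(iii) By (2.2), $y^k-x^*=U_kV_{k-1}(y^{k-1}-x^*)$. Thus (2.4) also proves, under the same hypotheses, Byrd's result [3] that the intermediate points $y^k$ converge one-step superlinearly.

### (c) Local Convergence

Identities (2.3)–(2.5) involve only two consecutive iterations. They can therefore be used to prove convergence as well.

**Theorem 2**

Under A)–C) there are constants $\delta>0$ and $K\geqslant1$ with the following property. Let $0<\rho\leqslant\delta$, and suppose that the matrices $H_k$ are chosen so that

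$$\|H_k-Z_k^TG_*Z_k\|\leqslant\delta\quad\text{whenever}\quad\|x^k-x^*\|\leqslant\rho. \tag{2.6}$$

If $\|x^0-x^*\|\leqslant\rho/K$, then Algorithm 1 is well defined and $x^k\to x^*$.

**Proof**

By B) and compactness of the unit sphere, there is a $b>0$ such that, for all $x$ near $x^*$,

$$z^TG_*z\geqslant2b\|z\|^2\quad\text{whenever}\quad A(x)^Tz=0. \tag{2.7}$$

Call iteration $k$ *accurate* if $\|x^k-x^*\|$ and $\|H_k-Z_k^TG_*Z_k\|$ are both at most $\delta$. For small $\delta$, an accurate iteration has $A_k$ of full rank, $\|H_k^{-1}\|\leqslant1/b$ and $\|G_k\|\leqslant\|G_*\|+1$. It is therefore well defined, and

$$\|U_k\|\leqslant K/2,\qquad\text{where}\quad K=2+2(\|G_*\|+1)/b .$$

In particular $\|y^k-x^*\|\leqslant K\delta/2$. By continuity and the identity in (2.3), the matrices $V_k-P$, $Z_kZ_k^T-P$ and $U_kZ_k$ tend to zero with $\delta$, uniformly over accurate iterations. Using the identity in (2.4), fix $\delta$ so small that $\|V_k\|\leqslant2$ for each accurate iteration, and $\|U_kV_{k-1}\|\leqslant1/(2K)$ whenever iterations $k-1$ and $k$ are both accurate.

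Suppose that $\|x^{k-1}-x^*\|\leqslant\rho/K$. Then iteration $k-1$ is accurate, so

$$\|x^k-x^*\|\leqslant K\|x^{k-1}-x^*\|\leqslant\rho .$$

Hence iteration $k$ is accurate too, and (2.5) gives $\|x^{k+1}-x^*\|\leqslant\frac12\|x^{k-1}-x^*\|$. Induction on $k=1,3,5,\ldots$ completes the proof. □

Theorem 4 of [5] assumes that the error in the projected Hessian vanishes as $x^k$ approaches $x^*$. Condition (2.6) then holds for some $\rho$, so that theorem follows.

## 3. Comparative Considerations

The proof in [5] bounds each step, resolves the error into range-space and null-space coordinates, and treats the two coordinates separately. This takes four lemmas and two auxiliary theorems. Powell [13] and Nocedal and Overton [11], working with related iterations, chain together a one-step error bound, a bound on the constraint violation, and a bound on the new error in terms of that violation.

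The shortest earlier route known to us is first-order expansion about $x^*$, of the kind applied to reduced Hessian iterations in [1, Chapter 14] under Lipschitz hypotheses. Adapted to Algorithm 1, it gives

$$x^{k+1}-x^*=N(x^k-x^*)+o(\|x^k-x^*\|),\qquad N=P\big(I-Z_*(Z_*^TG_*Z_*)^{-1}Z_*^TG_*\big),$$

with $N^2=0$. Besides verifying this cancellation, one must

1. identify the limit of $Z_kH_k^{-1}Z_k^T$, which calls for convergent bases or a change-of-basis argument, and for a perturbation of the inverse;
2. expand each of the two steps with a remainder, and transfer the vertical remainder from $y^k$ to $x^k$;
3. derive a one-step bound, and use it to transfer the remainder at $x^k$ to $x^{k-1}$.

The proof of Theorem 1 dispenses with all three. The first disappears because (2.3) tests $U_k$ against its own basis $Z_k$, so $H_k^{-1}$ need only be bounded. The other two disappear because (2.2) is exact, so steps compose by matrix multiplication.

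We claim only this simplification, not the cancellation itself. Mean-value matrices are also classical [12]. They occur in [5], where they are split into a principal part and an error term; here they are kept whole. Independence of the basis has been obtained before, for related methods, by Byrd and Schnabel [4] and by Coleman and Liao [7].

## 4. Concluding Remarks

### (a) Must the Bases Match?

Yes. If $Z_*$ is unrelated to the $Z_k$, the condition $H_k\to Z_*^TG_*Z_*$ does not give the conclusion of Theorem 1. Take

$$f(x)=\tfrac12x_1^2+x_2^2+x_3,\qquad \phi_1(x)=x_3,\qquad m=t=1,$$

so that $x^*=0$, $\lambda^*=1$ and $G_*=\operatorname{diag}(1,2,0)$. Let the columns of $Z_*$ be the first two coordinate vectors, and let each $Z_k$ have these columns in the opposite order. Put $H_k=Z_*^TG_*Z_*=\operatorname{diag}(1,2)$.

From $x^0=(1,0,0)^T$, Algorithm 1 produces $x^k=(2^{-k},0,0)^T$. Assumptions A)–C), i) and ii) hold, yet the 2-step ratio is always $1/4$. The printed hypothesis of [5] must therefore be read with matching bases, as its proof does.

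### (b) Accuracy Along the Step

Quasi-Newton matrices are in general accurate only along the search directions [8], and the 2-step rate is known to survive under conditions of that type [13], [6], [11]. The present proof accommodates this as well. Keep A)–C), i) and ii), put $e^k=x^k-x^*$, and replace iii) by

$$r^k:=(H_k-Z_k^TG_*Z_k)Z_k^T(y^k-x^k)=o(\|e^k\|).$$

We may suppose that $e^k\neq0$ for all $k$, since the sequence is constant once it reaches $x^*$. Define

$$\hat H_k=Z_k^TG_*Z_k,\qquad \hat G_k=G_k+Z_kr^k(e^k)^T/\|e^k\|^2 .$$

Then

$$\hat H_kZ_k^T(y^k-x^k)=-Z_k^TG_ke^k-r^k=-Z_k^T\hat G_ke^k .$$

By (2.7), $\hat H_k$ satisfies ii) for large $k$. Hence (2.2) holds for such $k$ with $\hat H_k$ and $\hat G_k$ in place of $H_k$ and $G_k$. Since $\hat G_k\to G_*$ and $\hat H_k$ satisfies iii) exactly, the proof of Theorem 1 applies unchanged.
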